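# THE SAMPLING RATE AND THE MEMORY NEEDED FOR FILTERING MARKOV JUMP PROCESSES IN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

This note takes up the realization problem of Zakai [1, Section V]. We consider $K$-state signals with arbitrary jump rates at a fixed peak signal-to-noise ratio. We ask what a receiver needs, in the worst case, to come near the time-averaged mean square error of the optimal filter. The answer is of order $K$ samples per unit time, or of order $\sqrt K$ linear readings per unit time. The memory needed is $\sqrt K$ bits, up to logarithmic factors. Earlier work is discussed in Section VIII.

## I. Statement of the problem.

Let $X(t)$ be a Markov jump process with at most $K$ states, $K\ge4$. It has rates $\nu_{ij}\ge0$, generator $Q$, transition matrix $P_s=e^{sQ}$, and any initial distribution. The signal is $x(t)=a_{X(t)}$, where $|a_i|\le A$. We observe
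$$dy(t)=x(t)\,dt+\beta\,dw(t),\qquad y(0)=0,$$
where $w$ is a standard Brownian motion independent of $X$. Amplitude will be measured in units of $A$ and time in units of $\beta^2/A^2$. Thus, throughout,
$$|a_i|\le1,\qquad\beta=1 .$$

The equations of Wonham [2] and Zakai [1] give the conditional probabilities $p_j(t)$ and the optimal estimate $\bar x(t)=\sum a_jp_j(t)$. They use the whole path of $y$ and carry $K$ real variables. We compare them with the following receivers, each of which may be designed for the given signal.

* A *correlator receiver of rate $R$* takes readings $\int_0^{t_k}\varphi_k\,dy$ at fixed times $t_1\le t_2\le\cdots$, where $t_k\ge k/R$ and the $\varphi_k\in L^2$ are fixed. Its output $z(t)$ is any measurable function of $t$ and the readings taken by time $t$.
* A *sampler* is the special case $\varphi_k=1$, with readings $y(t_k)$.
* A *feedback receiver* is like a correlator receiver, except that $\varphi_k$, now of bounded variation, may depend measurably on the earlier readings.
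* A *computer with $b$ bits* has any period $h>0$ and a state $\eta_k\in\{0,1\}^b$, with $\eta_0$ fixed. For arbitrary measurable $F_k$ and $G$,
$$\eta_k=F_k\big(\eta_{k-1},\,y(kh)-y(kh-h)\big),\qquad z(t)=G(t,\eta_k)\quad(kh\le t<kh+h).$$

Put $\mathrm{Av}_Tf=T^{-1}\int_0^TEf(t)\,dt$. The *error* of an output $z$ is $\limsup_{T\to\infty}\mathrm{Av}_T(z-x)^2$, and its *loss* is $\limsup_{T\to\infty}\mathrm{Av}_T(z-\bar x)^2$. Note that $E(z-\bar x)^2=E(z-x)^2-E(\bar x-x)^2$.

The letters $c,C$ denote positive absolute constants, which may change from line to line. The constants $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$.

**Theorem 1.** *Let $R>0$.*

*(a) For every signal there is a sampler, with $t_k=k/R$, whose loss is at most $C\min(1,K/R)$. There is also a correlator receiver of rate $R$ whose loss is at most $C\min(1,\sqrt K/R)$.*

*(b) There is a signal on which every sampler of rate $R$ has loss at least $c\min(1,K/R)$. There is a signal on which every correlator receiver of rate $R$ has loss at least $c\min(1,\sqrt K/R)$.*

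**Theorem 2.** *Let $0<\varepsilon<1/4$.*

*(a) For every signal there is a computer with loss at most $\varepsilon$ and $b\le C\varepsilon^{-2}\sqrt K\log^2(K/\varepsilon)$.*

*(b) For every $K\ge C_\varepsilon$ there is a signal of mean $0$ and variance $1/2$ on which the optimal filter has error at most $\varepsilon$, while the error is at least $1/2-\varepsilon$ for*

* *every computer with $b\le c_\varepsilon\sqrt K/\log^2K$, whatever its period;*
* *every feedback receiver with $R\le c_\varepsilon\sqrt K/\log K$.*

The signals in both parts (b) are stationary and irreducible, and their levels $a_i$ are distinct.

## II. Some expressions for the information.

We write $D$ for relative entropy, $I$ for mutual information, and $y_u^v$ for the increments of $y$ on $[u,v]$. If $U$ is a functional of $y$, let $\mathcal D(U|\mathcal G)$ be the expected relative entropy of the conditional law of $U$ given $\mathcal G$, with respect to the law of $U$ when $y=w$. We omit $\mathcal G$ when it is trivial.

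Suppose that $(\mathcal G,X)$ is independent of the increments of $w$ after $u$, and put $x_{\mathcal G}(t)=E[x(t)|\mathcal G,y_u^t]$. The likelihood ratio formula for a signal in white noise [3], [4] gives
$$\mathcal D(y_u^v|\mathcal G)=\tfrac12\int_u^vEx_{\mathcal G}^2\,dt. \tag{1}$$
For two such fields $\mathcal G\subset\mathcal G'$, subtraction gives
$$I(\mathcal G';y_u^v|\mathcal G)=\tfrac12\int_u^vE(x_{\mathcal G'}-x_{\mathcal G})^2dt,\qquad\text{and so}\qquad I(X;y_u^v|\mathcal G)\le\tfrac12(v-u). \tag{2}$$

Pinsker's inequality states that $\|\mu-\mu'\|_1^2\le2D(\mu\|\mu')$. Hence, for a bounded $\xi$ with values in a Hilbert space,
$$|E_\mu\xi-E_{\mu'}\xi|^2\le2\sup|\xi|^2\,D(\mu\|\mu'). \tag{3}$$

We also use two facts about the standard Gaussian measure $\gamma$ on $\mathbb R^n$ [5]. They are the logarithmic Sobolev inequality and, for Lipschitz $F$ of mean zero, the concentration inequality:
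$$D(\mu\|\gamma)\le\tfrac12E_\mu\Big|\nabla\log\frac{d\mu}{d\gamma}\Big|^2,\qquad E_\gamma e^{\theta F}\le e^{\theta^2\mathrm{Lip}(F)^2/2}. \tag{4}$$

## III. A bound for the derivative of the transition matrix.

Let $\Phi=(\Phi_i)$ assign to each state a vector in a real Hilbert space. A matrix $B$ acts by $(B\Phi)_i=\sum_jB_{ij}\Phi_j$. For real $n>0$ define
$$d_n(B)=\sup_{\max|\Phi_i|\le1}\ \min_{\dim V\le n}\ \max_i\ \mathrm{dist}\big((B\Phi)_i,V\big),$$
where $V$ runs over linear subspaces. We may always work in the finite-dimensional span of the $\Phi_i$. If $\|B\|$ is the largest absolute row sum, then
$$d_n(B+B')\le\|B\|+d_n(B'),\qquad d_{2n}(BB')\le d_n(B)\,d_n(B'). \tag{5}$$
For the second inequality, choose $V'$ for $B'\Phi$. Let $\Psi$ be the component of $B'\Phi$ orthogonal to $V'$, choose $V$ for $B\Psi$, and use $V+V'$.

Put $A_h=h^{-1}\int_0^hP_v\,dv$ and $c_0=2^{-25}$.

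**Lemma 1.** *If $n,s>0$ and $h=c_0ns/K$, then $d_n\big((1-A_h)P_s\big)\le1/8$.*

Proof: Let $\Gamma(F)_i=\sum_j\nu_{ij}|F_j-F_i|^2$. Differentiating $P_u|P_{s-u}\Psi|^2$ in $u$ gives
$$\int_0^sP_u\Gamma(P_{s-u}\Psi)\,du=P_s|\Psi|^2-|P_s\Psi|^2\le\max_i|\Psi_i|^2. \tag{6}$$

Fix $\Phi$ with $|\Phi_i|\le1$, and a probability vector $\mu$. Apply (6) to the pair $\Psi=(\Phi,(1-A_h)\Phi)$, for which $|\Psi_i|^2\le5$. Put
$$q(u)=\int_0^hP_v\Gamma(P_{s-u}\Psi)\,dv .$$
Then $\int_0^s\mu P_uq(u)\,du\le5h$, so we can fix $u\in[0,s]$ with $\mu P_uq(u)\le5h/s$. Write
$$G=(F,U)=P_{s-u}\Psi,\qquad\text{so that}\quad U=(1-A_h)F .$$
The number $q_i=q_i(u)$ is the expected sum of the squared jumps of $G_{X(v)}$, $0\le v\le h$, when $X(0)=i$.

Let $\rho=1/32$ and $m=2K/n$. Call $i$ *crowded* if the set $N_i=\{j:|G_j-G_i|\le\rho\}$ has more than $m$ elements. Take a maximal family of crowded states with disjoint sets $N_i$. It has at most $n/2$ members. Let $V$ be the span of their vectors $U_i$. By maximality, $\mathrm{dist}(U_i,V)\le2\rho$ for every crowded $i$.

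Now suppose that $i$ is not crowded, and let $e_i$ be the probability that the process started at $i$ leaves $N_i$ by time $h$. Stop such a path at its exit and erase its loops. At most $m$ of its jumps remain, and the corresponding increments of $G$ add up to a vector longer than $\rho$. The sum of their squares is therefore at least $\rho^2/m$. Hence $e_i\le mq_i/\rho^2$. Moreover
$$|U_i|=\Big|\frac1h\int_0^hE_i\big(F_i-F_{X(v)}\big)dv\Big|\le\rho+2e_i .$$

In both cases $\mathrm{dist}(U_i,V)^2\le4\rho^2+8mq_i/\rho^2$. The vectors to be approximated are $v_i=((1-A_h)P_s\Phi)_i=(P_uU)_i$. By Jensen's inequality,
$$\sum_i\mu_i\,\mathrm{dist}(v_i,V)^2\le4\rho^2+\frac{80c_0}{\rho^2}\le\frac1{128}.$$

It remains to remove the dependence of $V$ on $\mu$. Apply the minimax theorem to $\sum\mu_i\langle v_i,(1-S)v_i\rangle$, where $S$ runs over the symmetric operators with $0\le S\le1$ and $\mathrm{tr}\,S\le n/2$. We obtain one $S$ with $\langle v_i,(1-S)v_i\rangle\le1/128$ for all $i$. Its eigenvectors with eigenvalue at least $1/2$ span a space of dimension at most $n$. The squared distance of each $v_i$ from this space is at most $1/64$. ∎

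**Lemma 2.** *For all $n,s>0$,*
$$d_n(QP_s)\le\frac{CK}{ns}. \tag{7}$$

Proof: Take $h$ as in Lemma 1. Since $QA_h=(P_h-1)/h$,
$$QP_{2s}=h^{-1}(P_h-1)P_{2s}+(1-A_h)P_s\cdot QP_s .$$
By (5), $d_{2n}(QP_{2s})\le2/h+d_n(QP_s)/8$. In terms of $\theta(n,s)=ns\,d_n(QP_s)/K$ this reads
$$\theta(2n,2s)\le8/c_0+\theta(n,s)/2 .$$
Also $\theta(2^{-l}n,2^{-l}s)\le4^{-l}ns\|Q\|/K\to0$ as $l\to\infty$. Iteration gives $\theta(n,s)\le16/c_0$. ∎

## IV. The choice of the correlators.

Fix a block length $\delta>0$. Let $\Phi_i^s\in L^2[0,\delta]$ be the predicted signal
$$\Phi_i^s(t)=E[x(s+t)\,|\,X(0)=i].$$
Then $|\Phi_i^0|\le\sqrt\delta$ and $\Phi^s=P_s\Phi^0$. The derivative of $\Phi_i^s$ in $t$ is $(QP_s\Phi^0)_i$. We look for a small subspace $V\subset L^2[0,\delta]$ such that
$$\max_i\ \mathrm{dist}(\Phi_i^{k\delta},V)\le C\sqrt\delta\,(1+k)^{-3/4},\qquad k=0,1,2,\dots \tag{8}$$
Let $S_k$ be the space of step functions with $k$ equal steps.

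**Lemma 3.** *Condition (8) holds for $V=S_K$. It also holds for a subspace $V\subset S_K$ of dimension at most $8\sqrt K$.*

Proof: The case $k=0$ of (8) is trivial. We use Poincaré's inequality, $\mathrm{dist}(f,S_k)\le(\delta/k)|f'|$. Together with (7) for $n=1/2$, it gives
$$\mathrm{dist}(\Phi_i^s,S_K)\le C\sqrt\delta\;\delta/s .$$
This proves the first assertion.

For $l\ge0$, apply (7) with $s=2^l\delta$ and $n=2^{-l/4}\sqrt K$. We obtain a space $V_l$, of dimension at most $2^{-l/4}\sqrt K$, from which the derivatives of all the $\Phi_i^s$ have distance at most $C\sqrt{K/\delta}\,2^{-3l/4}$.

Let $V'$ be spanned by $S_{\lceil\sqrt K\rceil}$ and the primitives $\int_0^tf$ of the functions $f$ in all the $V_l$. Then $\dim V'\le8\sqrt K$, and Poincaré's inequality gives
$$\mathrm{dist}(\Phi_i^s,V')\le C\sqrt\delta\,2^{-3l/4}\qquad(s=2^l\delta).$$
The same bound holds for $s>2^l\delta$, since $\Phi_i^s$ is then a convex combination of the $\Phi_j^{2^l\delta}$. Thus $V'$ satisfies (8).

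Let $V$ be the orthogonal projection of $V'$ on $S_K$. It satisfies (8) because $\mathrm{dist}(f,V)\le\mathrm{dist}(f,S_K)+\mathrm{dist}(f,V')$. ∎

The signal itself may be far from $V$. The next lemma shows that the part of it which can be estimated is close to $V$. Let $T=N\delta$ with $N$ an integer, and call $[(m-1)\delta,m\delta)$ block $m$. Let $\Pi^\perp$ be the projection in $L^2[0,T]$ which, on each block, removes the component in the translate of $V$.

**Lemma 4.** *If $V$ satisfies (8), then for every random element $Z$*
$$E\big|\Pi^\perp E[x|Z]\big|^2\le C\delta\,\big(1+I(X;Z)\big). \tag{9}$$

Proof: Let $\mathcal X_l=\sigma(X(t),\,t\le l\delta)$ and $\iota_l=I(\mathcal X_l;Z|\mathcal X_{l-1})$. By the chain rule, $\sum_{l=1}^N\iota_l\le I(X;Z)$.

Let $\xi_m$ be the restriction of $\Pi^\perp x$ to block $m$, and put $\xi_{m,l}=E[\xi_m|\mathcal X_l]$ for $0\le l\le m$. We have $\xi_{m,m}=\xi_m$ and $|\xi_m|\le\sqrt\delta$. With (8) and the Markov property this gives
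$$|\xi_{m,l}|\le C\sqrt\delta\,(1+m-l)^{-3/4}.$$
Put $l_k=\max(m+1-2^k,0)$, and decompose
$$\xi_m=\xi_{m,0}+\sum_{k\ge0}\Delta_{m,k},\qquad\Delta_{m,k}=\xi_{m,l_k}-\xi_{m,l_{k+1}} .$$
The first terms satisfy $\sum_m|\xi_{m,0}|^2\le C\delta$.

If $l_k=0$, then $\Delta_{m,k}=0$. Otherwise $|\xi_{m,l_k}|^2\le C\delta\,2^{-3k/2}$, and
$$E[\Delta_{m,k}|Z,\mathcal X_{l_{k+1}}]=E[\xi_{m,l_k}|Z,\mathcal X_{l_{k+1}}]-E[\xi_{m,l_k}|\mathcal X_{l_{k+1}}].$$
By (3) and Jensen's inequality,
$$E\big|E[\Delta_{m,k}|Z]\big|^2\le C\delta\,2^{-3k/2}\,I(\mathcal X_{l_k};Z|\mathcal X_{l_{k+1}})=C\delta\,2^{-3k/2}\sum_{l_{k+1}<l\le l_k}\iota_l .$$
For fixed $k$, each $\iota_l$ occurs for at most $2^k$ values of $m$. The sum over $m$ is therefore at most $C\delta\,2^{-k/2}I(X;Z)$. Since $\sum_k2^{-k/4}<\infty$, Minkowski's inequality gives (9). ∎

## V. The upper bounds.

Let $V$ be either space of Lemma 3. Let $Z_m$ be the vector of the integrals against $dy$ of an orthonormal basis of $V$, translated to block $m$. Put $Z=(Z_1,\dots,Z_N)$ and $\mathcal G_m=\sigma(Z_1,\dots,Z_{m-1})$. On block $m$ the output will be $z(t)=E[x(t)|\mathcal G_m]$. We show that
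$$\int_0^TE(\bar x-z)^2dt\le C\delta\,(1+T). \tag{10}$$

Proof: The coordinates of $Z$ are $\int e_k\,dy$, $k\le n$, with $e_k$ orthonormal. Extend these functions to an orthonormal basis of $L^2[0,T]$, and let $Z'$ consist of the first $n'>n$ coordinates of $dy$. With $\xi=(\langle e_k,x\rangle)_{k\le n'}$, the density of $Z'$ with respect to $\gamma$ is
$$\Lambda(v)=E\exp\big(\langle\xi,v\rangle-|\xi|^2/2\big),\qquad\text{and}\qquad\nabla\log\Lambda(Z')=E[\xi|Z'].$$
Apply the first inequality of (4) to the law of the last $n'-n$ coordinates given $Z$. This gives
$$\mathcal D(Z')-\mathcal D(Z)\le\tfrac12\sum_{n<k\le n'}E\big(E[\xi_k|Z']\big)^2\le\tfrac12E\big|\Pi^\perp E[x|y_0^T]\big|^2 .$$
Let $n'\to\infty$, and use (9) and (2):
$$\mathcal D(y_0^T)-\mathcal D(Z)\le\tfrac12E\big|\Pi^\perp E[x|y_0^T]\big|^2\le C\delta(1+T). \tag{11}$$

On block $m$ put $u=(m-1)\delta$ and $x_m(t)=E[x(t)|\mathcal G_m,y_u^t]$. By (3) and (2),
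$$Ex_m^2-Ez^2=E(x_m-z)^2\le2I(X;y_u^t|\mathcal G_m)\le\delta .$$
Since $Z_m$ is a function of $y_u^{u+\delta}$, the chain rule and (1) give
$$\mathcal D(Z)=\sum_m\mathcal D(Z_m|\mathcal G_m)\le\tfrac12\int_0^T(Ez^2+\delta)\,dt .$$
Finally, $\mathcal D(y_0^T)=\frac12\int_0^TE\bar x^2dt$ and $E(\bar x-z)^2=E\bar x^2-Ez^2$. Hence (11) implies (10). ∎

*Proof of Theorem 1(a).* For the sampler take $V=S_K$ and $\delta=K/R$. For the correlator receiver take the smaller space and $\delta=8\sqrt K/R$, and read $Z_m$ at time $m\delta$. In both cases the loss is at most $C\delta$ by (10). It is also at most $1$. ∎

*Proof of Theorem 2(a).* Take $\delta=c\varepsilon$. Let $W$ be a multiple of $\delta$ between $\delta^{-1}\log K$ and $2\delta^{-1}\log K$. At each multiple $u$ of $W$ the computer discards the past. Since $y_0^u$ and $y_u^{u+W}$ are independent given $X(u)$, (2) gives
$$\int_u^{u+W}E\big(\bar x-E[x(t)|y_u^t]\big)^2dt=2I(y_0^u;y_u^{u+W})\le2\log K\le2\delta W .$$

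Within the window we use the correlator receiver above, with the law of $X(u)$ as initial distribution. By (10), the total loss so far is at most $C\delta$. The receiver has to store at most $n\le C\varepsilon^{-2}\sqrt K\log K$ readings.

It remains to round them. Take $h=\delta/K$. Since $V\subset S_K$, each reading is a weighted sum of $K$ sampled increments. Accumulate it in a register which holds multiples of $1/B$ in $[-B,B]$, where $B\ge K$.

Each exact partial sum has second moment at most $2$. Outside an event of probability at most $8nK/B^2$, all partial sums in the window lie in $[-B/2,B/2]$. Then no register overflows, and each reading is correct to within $K/B$.

The gradient of the output with respect to the readings is the conditional covariance of $x(t)$ with the vector $(\langle e_k,x\rangle)$. Its norm is at most $\sqrt W$. Rounding thus changes the output by at most $(WnK^2+32nK)/B^2$ in mean square. This is less than $\delta$ when $B$ is a suitable fixed power of $K/\varepsilon$, so $C\log(K/\varepsilon)$ bits per register suffice. The loss is at most $C\delta\le\varepsilon$. ∎

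The same readings also approximate the whole vector $p(T)$ over a finite horizon. Let $p^Z(T)$ be the law of $X(T)$ given $Z$. Then
$$ED\big(p(T)\,\|\,p^Z(T)\big)=\big[\mathcal D(y_0^T|X(T))-\mathcal D(Z|X(T))\big]-\big[\mathcal D(y_0^T)-\mathcal D(Z)\big]\le C\delta\,(T+\log K). \tag{12}$$
Indeed, the second bracket is nonnegative. For the first, repeat the proof of (11) given $X(T)$, and apply (9) to the pair $(y_0^T,X(T))$. The information of this pair about $X$ is at most $T/2+\log K$.

## VI. Example – The randomly hopping tone.

Take integers $M\ge1$ and $L\ge4M$, and numbers $H>0$ and $0\le r\le H$. The states are the $ML$ pairs $(m,j)$, where the *tone* $m$ is one of $M+1,\dots,2M$ and $j$ is taken modulo $L$. Put $H_m=Hm/M\in[H,2H]$.

The process moves from $(m,j)$ to $(m,j+1)$ at rate $H_m/(1-\cos(2\pi/L))$. In addition, at the times of an independent Poisson process of rate $r$, it is *reset* to a uniformly chosen state. It starts in the uniform distribution, which is stationary. Let
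$$\zeta=\exp(2\pi ij/L+i\phi_m),\qquad x=\mathrm{Re}\,\zeta,$$
with phases $\phi_m$ chosen so that all levels are distinct.

The frequencies $\omega_m=H_m\cot(\pi/L)$ are at least $HL/4$ and are at least $H$ apart, because $\cot(\pi/L)\ge L/4\ge M$. Applying the generator to $\zeta$, we find
$$E[\zeta(t+s)|X(t)]=e^{(-r-H_m+i\omega_m)s}\zeta(t),\qquad Ex(t)x(t+s)=\frac1{2M}\sum_me^{-(r+H_m)s}\cos\omega_ms \tag{13}$$
for $s\ge0$. The signal has mean $0$ and variance $1/2$. Its spectral density is at most
$$\frac1{2M}\sum_{m,\pm}\frac{3H}{H^2+(\omega\pm\omega_m)^2}\le\frac C{MH}.$$
Therefore
$$E\langle\varphi,x\rangle^2\le\sigma|\varphi|^2\quad(\varphi\in L^2),\qquad\text{where }\sigma=\frac C{MH}. \tag{14}$$
The integral of the covariance over any interval $[0,v]$ is at most $4/(HL)$ in absolute value. Hence, for every interval $J$,
$$\frac1{|J|}E\Big(\int_Jx\,dt\Big)^2\le\frac8{HL}. \tag{15}$$

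**Lemma 5.** *(a) For $H\ge1$ there is an $r\in(0,H]$ with $\liminf_T\mathrm{Av}_T\bar x^2\ge c/H$.*

*(b) Given $\varepsilon$, there is an $H=H(\varepsilon)$ such that, for $M\ge C_\varepsilon$ and $r=\varepsilon^2/(128\log M)$, the optimal filter has error at most $\varepsilon$.*

Proof: Divide time into windows $[u,u+W)$. Let $x^\circ(t)$ be the conditional mean of $x(t)$ given $y_0^t$ and the tone $m$ at the start of the current window. By (2),
$$\int_u^{u+W}E(x^\circ-\bar x)^2dt\le2\log M. \tag{16}$$
For $u+\tau\le t<u+W$ we compare $x^\circ$ with estimates built from
$$\ell(t)=\int_{t-\tau}^t\cos\big(\omega_m(t-s)\big)\,dy(s).$$
A reset occurs in the window with probability at most $rW$. Given that none occurs, the signal in the window is the one with $r=0$.

(a) Take $\tau=1/H$, so that $\omega_m\tau\ge1$. Given $m$ and no reset,
$$Ex\ell=\tfrac12\int_0^\tau e^{-H_ms}\cos^2(\omega_ms)\,ds\ge c_1\tau,\qquad c_1=e^{-2}/8 .$$
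Given a reset, $|Ex\ell|\le\tau$. With $r=c_1/(4W)$ we get $Ex\ell\ge c_1\tau/2$ unconditionally. Also $E\ell^2\le\tau^2+\tau\le2\tau$. Thus
$$E(x^\circ)^2\ge(Ex\ell)^2/E\ell^2\ge c_1^2/(8H).$$
Take $W=CH\log(2M)$ with $C$ large, and use (16).

(b) Take $\tau=H^{-1/2}$. Given $m$ and no reset, (13) yields $E|\zeta(t-s)-e^{-i\omega_ms}\zeta(t)|^2\le4H\tau$ for $0\le s\le\tau$. Moreover
$$\Big|\frac2\tau\int_0^\tau\cos(\omega_ms)\,e^{-i\omega_ms}ds-1\Big|\le\frac1{\omega_m\tau},$$
and the noise in $2\ell/\tau$ has variance at most $4/\tau$. Using $2\ell/\tau$, clipped to $[-1,1]$, as an estimate of $x$, we obtain
$$E(x-x^\circ)^2\le\Big(6H^{1/4}+\frac1{M\sqrt H}\Big)^2+4rW .$$
By (16), the error of $\bar x$ exceeds this bound by at most $(\tau+2\log M)/W$. Take $W=8\varepsilon^{-1}\log M$, so that $4rW=\varepsilon/4$. Then choose $H$ small, and finally $M$ large. ∎

## VII. The lower bounds.

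*Proof of Theorem 1(b).* Use the signal of Lemma 5(a). Against samplers take $M=1$, $L=K$, and put $\kappa=K$. Against correlator receivers take $M=\lfloor\sqrt K/2\rfloor$, $L=4M$, and put $\kappa=\sqrt K$.

We may assume that $z(t)$ is the conditional mean of $x(t)$ given the available readings, so that $E(\bar x-z)^2=E\bar x^2-Ez^2$.

Let $Z$ consist of the readings taken by time $T$. They are equivalent to at most $RT$ integrals $\int e_k\,dy$ with orthonormal $e_k$. For a sampler, the $e_k$ are normalized indicators of intervals. By (15) or (14),
$$I(X;Z)\le\mathcal D(Z|X)=\tfrac12\sum_kE\langle e_k,x\rangle^2\le\frac{CRT}{\kappa H}.$$

By (13), condition (8) holds with $V=\{0\}$ and $\delta=1/H$. For $T$ a multiple of $\delta$, Lemma 4 therefore gives
$$\int_0^TEz^2dt\le E\big|E[x|Z]\big|^2\le\frac CH\Big(1+\frac{RT}{\kappa H}\Big).$$
The loss is thus at least $c/H-CR/(\kappa H^2)$. Take $H=\max(1,C'R/\kappa)$ with $C'$ a large absolute constant. ∎

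*Proof of Theorem 2(b).* Use the signal of Lemma 5(b), with $M=\lfloor\sqrt K/2\rfloor$ and $L=4M$. Then $\sigma\le C_\varepsilon/M$ and $1/r\le C_\varepsilon\log M$. We may assume $|z|\le1$. Since $E(z-x)^2\ge1/2-2Exz$, it suffices to show that $\mathrm{Av}_T(xz)\le\varepsilon/2$.

Fix $t$. Let $u$ be the time of the last reset before $t$, or $0$ if there was none, and condition on $u$ and $y_0^u$. The path $g$ of the signal on $[u,t]$ is then a copy of the stationary signal with $r=0$, independent of the noise on $[u,t]$. Write $E_g$ for the average over $g$.

Let $\mu_g$ be the law of the receiver's data at time $t$ given $g$. Let $\mu_0$ be that law when $g$ is replaced by zero. Since $E_g\,g(t)=0$,
$$E[x(t)z(t)\,|\,u,y_0^u]=E_g\big[g(t)(E_{\mu_g}z-E_{\mu_0}z)\big]\le E_g\|\mu_g-\mu_0\|_1. \tag{17}$$

*Case 1: a feedback receiver.* Let $n$ be the number of readings in $(u,t]$. Their parts before $u$ are known. Apply the Gram–Schmidt process to the restrictions of their $\varphi_k$ to $[u,t]$. This gives functions $e_k$, each of norm $1$ or $0$ and determined by the earlier readings.

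Given $g$ and the earlier readings, $\int e_k\,dy$ is normal with mean $\langle e_k,g\rangle$ and variance $|e_k|^2$. Hence
$$D(\mu_0\|\mu_g)=\tfrac12E_{\mu_0}\sum_k\langle e_k,g\rangle^2 .$$
The law $\mu_0$ does not depend on $g$. By (14) and Pinsker's inequality, the right side of (17) is therefore at most $\sqrt{\sigma n}$.

Now $En\le\sum_{t_k\le t}e^{-r(t-t_k)}$, so $\mathrm{Av}_Tn\le R/r$. Consequently
$$\mathrm{Av}_T(xz)\le\sqrt{\sigma R/r}\le C_\varepsilon\sqrt{R\log M/M},$$
which is at most $\varepsilon/2$ for the stated values of $R$.

*Case 2: a computer.* Put $\tau=1/(8\log M)$. If $h>\tau$, the computer is a sampler of rate less than $8\log M$, and Case 1 applies for large $M$. Suppose then that $h\le\tau$.

Divide the increments read in $(u,t]$ into consecutive groups of $\lfloor\tau/h\rfloor$, the last group possibly shorter. The number of groups is $n\le2(t-u)/\tau+2$. Remove the known part before $u$ from the first increment, and divide each increment by the square root of its duration.

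Given $g$, the groups are independent. Each is a normal vector $Y$ with identity covariance and a mean $v=v(g)$ which satisfies
$$|v|^2\le\tau,\qquad E_g\langle v,e\rangle^2\le\sigma|e|^2\quad\text{for all }e.$$

The density of $Y$ with respect to $\gamma$ is $\lambda_g=\exp(\langle v,Y\rangle-|v|^2/2)$. Clip it to $[1/2,2]$ and normalize, obtaining a density $\lambda_g'$. Then $\lambda'_g\ge1/4$, and $\lambda'_g$ is a $4$-Lipschitz function of $\langle v,Y\rangle$.

The event $\lambda_g\notin[1/2,2]$ has probability at most $2e^{-1/(8\tau)}=2/M$, both under $\gamma$ and under $\lambda_g\gamma$. Clipping and normalizing thus each change the density by at most $4/M$ in $L^1(\gamma)$. Let $\mu_g'$ be the law of the final state when the groups are drawn independently from the modified densities. Then
$$\|\mu_g-\mu_g'\|_1\le8n/M. \tag{18}$$

Consider one group, and let $\alpha(g)$ satisfy $E_g\alpha^2\le1$. The function
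$$F(Y)=E_g\big[\alpha(g)\,(\lambda_g'(Y)-1)\big]$$
has mean zero under $\gamma$. By the Cauchy–Schwarz inequality it is $4\sqrt\sigma$-Lipschitz. For a set $B$ with $\gamma(B)>0$, Jensen's inequality and (4) give
$$\theta E_\gamma[F|B]\le\log\frac1{\gamma(B)}+8\sigma\theta^2 .$$
Optimizing over $\theta$ and then over $\alpha$, we find
$$E_g\big(E_\gamma[\lambda_g'|B]-1\big)^2\le32\,\sigma\log\frac1{\gamma(B)}. \tag{19}$$

Given the state before the group, the state after it partitions the space of $Y$ into at most $2^b$ sets $B$. On this partition, the relative entropy of $\gamma$ with respect to $\gamma'=\lambda_g'\gamma$ is at most
$$\sum_B\frac{(\gamma(B)-\gamma'(B))^2}{\gamma'(B)}\le4\sum_B\gamma(B)\big(E_\gamma[\lambda_g'|B]-1\big)^2 .$$
By (19), the average of this over $g$ is at most $128\sigma b$.

Now apply the chain rule over the groups. The previous state is averaged under noise alone, so its law does not depend on $g$. Hence $E_gD(\mu_0\|\mu_g')\le128\sigma bn$.

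By (18) and Pinsker's inequality, the right side of (17) is at most $8n/M+16\sqrt{\sigma bn}$. Since $E(t-u)\le1/r$, we have $En\le C_\varepsilon\log^2M$. Therefore
$$Ex(t)z(t)\le C_\varepsilon\Big(\frac{\log^2M}M+\sqrt{\frac{b\log^2M}M}\Big)\le\frac\varepsilon2$$
for the stated values of $K$ and $b$. ∎

## VIII. Remarks.

The two digital realizations of the telegraph filter in [1, Section V] both assume a sampling frequency much larger than the jump rate. Theorem 1 shows that a small loss requires no such assumption. In the original units, a loss $\varepsilon A^2$ is reached at a sampling frequency of order $KA^2/(\varepsilon\beta^2)$, whatever the rates. An analog correlator bank reduces $K$ to $\sqrt K$, and in the worst case no further. The output of Section V can be computed by the product formula (6) of [1], with the signal in the exponent replaced by its projection on $V$, followed by the prediction formula of [1, Section VII].

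Time discretization of the filter has been studied by Clark [6], Picard [7], and Bäuerle, Gilitschenski and Hanebeck [8], among others. Newton [9] studied linear preprocessing and quantization of the observations. Han and Shamai [10] gave rates for the convergence of the sampled mutual information. These results concern a given model as the step tends to zero, or depend on the regularity of the signal. I know of no earlier determination of the loss, or of the memory, in terms of the number of states alone.

Several ideas are borrowed.

* A window of length of order $\log K/\varepsilon$ was used by Sharan, Kakade, Liang and Valiant [11] for prediction in discrete time. For a fixed observation alphabet it gives a predictor with logarithmic memory. Theorem 2(b) shows that filtering in continuous time can require far more.
* Case 2 follows the plan of Shamir's hide-and-seek bound [12], which hides one biased coordinate in independent data. Inequality (19) is a variant of the familiar level-one inequality.
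* The logarithmic Sobolev inequality is used to reduce dimension by Zahm, Cui, Law, Spantini and Marzouk [13].
* For $n<1$, Lemma 2 is related to the eigenvalue sector of Dmitriev and Dynkin [14], for which the cycle is extremal, and to the bound $K/t$ on hitting probabilities of Norris, Peres and Zhai [15]. The passage from Lemma 1 to Lemma 2 resembles the Beurling–Kato criterion for analytic semigroups.

The theorems count readings and stored bits. They do not bound the amount of arithmetic or the size of the program, and the reading times are fixed in advance. The loss concerns the estimate of $x(t)$; for the whole vector $p(T)$ only the finite-horizon bound (12) is proved. For fixed $\varepsilon$, the upper and lower bounds differ by a factor of order $\log K$ for feedback receivers and $\log^4K$ for computers. These gaps remain open.
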